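\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=165mm,top=25mm,bottom=25mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{A short proof of optimality for two-level partial profile choice designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Manna and Das constructed optimal two-level partial profile choice designs for
pairs, for larger choice sets, and for the broader main effects model. We prove
each of these three theorems by a one-line matrix identity, with no counting of
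component pairs. The first two are obtained under weaker hypotheses.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In a choice experiment a respondent sees $N$ sets of $m$ options and picks one
option from each set. Here the options are described by $n$ two-level factors.
Options that differ in many factors are hard to compare, so a partial profile
design lets at most $\rho$ factors vary within a set. The number $\rho$ is the
profile strength.

Optimal paired designs ($m=2$) of this kind were built from Hadamard matrices by
\citet{GGHS}, and \citet{GGS} used weighing matrices for two groups of factors.
\citet{MD}, referred to below as MD, have three main results. A weighing matrix
of order $\nu\le n$ and weight $\rho$ gives an optimal paired design with
$n\nu/\gcd(n,\nu)$ choice sets (their Theorem 3.5). An optimal paired design and
$\alpha$ suitable generators give an optimal design with the same $N$ for choice
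sets of size up to $2\alpha+2$ (their Theorem 3.6). An optimal design together
with its complement is optimal under the broader main effects model (their
Theorem 4.2). For the last two results, MD split each choice set into its
$m(m-1)/2$ component pairs, classify the pairs by their levels on two or three
factors, and show that six counts cancel in pairs. \citet{Manna} treats full
profiles in the same way. These are the closest earlier proofs that we know of.

We keep each choice set whole. The generator construction then amounts to
changing the signs of the columns of one fixed array, and its information matrix
is the entrywise product of two Gram matrices, one of which is diagonal. This
proves the theorem for arbitrary generators, and indeed for any balanced array.
The other two theorems are just as direct.

The tools are classical. Writing the logit information matrix as a sum of
within-set covariance matrices goes back to \citet{McF}; see also \citet{HZ},
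and \citet{SCD} for a simple form in the two-level case. The entrywise product
formula is the familiar one for the columnwise Kronecker product of \citet{KR}.
Generators for larger choice sets appear in \citet{BS}, and adjoining the
complement is the foldover of \citet{BW}. The constructions to which we apply
these tools are those of MD, slightly extended.

Section 2 sets up the information matrix. Sections 3 and 4 treat the main
effects model and the broader main effects model. No result of MD is used in the
proofs.

\section{Set-up and the information matrix}

Let $m\ge2$ and $1\le\rho\le n$, and code the levels $0,1$ as $-1,+1$. A choice
set is then an $m\times n$ matrix with entries $\pm1$ whose rows are the
options. A factor is \emph{active} in the set if its column is not constant. A
design is a list $d=(Y_1,\ldots,Y_N)$ of choice sets, each with at most $\rho$
active factors. Write $\one$ for the vector of $m$ ones, and put
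$K=I_m-\one\one'/m$. Thus $K=K'=K^2$ and $K\one=0$.

Let $E_p$ be the $m\times2^n$ matrix whose $i$-th row is the indicator of the
treatment combination used as option $i$ of set $p$. Under the multinomial logit
model with equally attractive options, the information matrix for treatments is
$\Lambda=(Nm)^{-1}\sum_pE_p'KE_p$ \citep{SB}. The columns of the main effects
contrast matrix $B_{(1)}$ are the $2^n$ coded treatment combinations, so
$E_pB_{(1)}'=Y_p$. The information matrix for the main effects is therefore
\begin{equation}\label{eq:Q}
 C=2^{-n}B_{(1)}\Lambda B_{(1)}'=\frac{Q}{2^nNm},
 \qquad\text{where}\quad Q=Q(d)=\sum_{p=1}^N Y_p'KY_p .
\end{equation}

A design is \emph{connected} if its information matrix is positive definite, and
$\D_{N,n,m,\rho}$ is the class of connected designs. As in MD, who follow
\citet{Kiefer}, a design is \emph{optimal} if its information matrix is a
multiple of the identity and has the largest trace in this class.

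These definitions do not forbid two equal options in a choice set. Our proofs
are equally valid in the subclass where the options must be distinct, whenever
the design constructed belongs to that subclass. Remarks \ref{rem:distinct} and
\ref{rem:MD} discuss when it does.

\section{Optimality under the main effects model}

Call a column $y\in\{\pm1\}^m$ \emph{balanced} if $|\one'y|\le1$. Put $\kappa=m$
for even $m$ and $\kappa=m-1/m$ for odd $m$. Then
\begin{equation}\label{eq:col}
 y'Ky=m-(\one'y)^2/m\le\kappa ,
\end{equation}
with equality exactly when $y$ is balanced.

\begin{lemma}\label{lem:bound}
Every design has $\tr Q\le N\rho\kappa$. Hence a design is optimal if
\begin{equation}\label{eq:opt}
 Q=(N\rho\kappa/n)\,I_n .
\end{equation}
\end{lemma}

\begin{proof}
The trace is the sum of $y'Ky$ over all columns $y$ of $Y_1,\ldots,Y_N$.
Constant columns contribute $0$, and there are at most $N\rho$ others.
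\end{proof}

MD use \eqref{eq:opt} as their working criterion, taking for granted that a
connected design attains the bound. The next lemma justifies this. It is needed
only to translate the hypothesis that a given design is optimal.

\begin{lemma}\label{lem:conv}
Every optimal design satisfies \eqref{eq:opt}.
\end{lemma}

\begin{proof}
Let $d$ be optimal, with $Q=\lambda I_n$. Then $\lambda\ge2$, because
$\lambda>0$ and a nonconstant column has $y'Ky\ge4-4/m$. Suppose that
$\tr Q<N\rho\kappa$. Then some $Y_p$ has an unbalanced column $h$ that is either
active or can be made active without exceeding $\rho$. By symmetry, let its mean
$\mu$ be positive. Change one $+1$ in this column to $-1$, obtaining a design
$(\tilde Y_1,\ldots,\tilde Y_N)$ of larger trace. (Since $+1$ is in the
majority, the entry can be chosen so that distinct options stay distinct.) The
matrix $\sum_qY_q'K\tilde Y_q$ differs from $\lambda I_n$ only in column $h$,
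where its diagonal entry is $\lambda-2(1-\mu)>0$, so it is nonsingular. Thus no
$a\ne0$ has $K\tilde Y_qa=0$ for all $q$. The new design is therefore connected,
which contradicts the optimality of $d$.
\end{proof}

We begin with pairs. The \emph{difference matrix} $X=(x_{ph})$ of a paired
design has as its $p$-th row half the difference of the two rows of $Y_p$. Any
$N\times n$ matrix with entries $0,\pm1$ and at most $\rho$ nonzero entries in
each row arises in this way. Here $Q=2X'X$ and $\kappa=2$, so \eqref{eq:opt}
reads
\begin{equation}\label{eq:pair}
 X'X=(N\rho/n)\,I_n .
\end{equation}
Taking traces shows that every row of such an $X$ has exactly $\rho$ nonzero
entries.

A weighing matrix $W(\nu,\rho)$ is a $\nu\times\nu$ matrix $W$ with entries
$0,\pm1$ and $W'W=WW'=\rho I_\nu$. The second sentence of the following theorem
is Theorem 3.5 of MD.

\begin{theorem}\label{thm:W}
Let $W_1,\ldots,W_b$ be weighing matrices of weight $\rho$, each of order at
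most $n$, whose orders add up to a multiple $N$ of $n$; then $\D_{N,n,2,\rho}$
contains an optimal design. In particular, if a $W(\nu,\rho)$ exists and
$n\ge\nu$, this holds for $N=n\nu/\gcd(n,\nu)$.
\end{theorem}

\begin{proof}
Let $W=\diag(W_1,\ldots,W_b)$, let $F$ be a stack of $N/n$ copies of $I_n$, and
put $X=WF$. This adds together the columns of $W$ whose indices agree modulo
$n$. The $\rho$ nonzero entries of a row of $W$ lie within $n$ consecutive
columns, so they land in different columns of $X$. Hence $X$ is a difference
matrix, and
\[
 X'X=F'W'WF=\rho F'F=(N\rho/n)I_n .
\]
For the second statement take $n/\gcd(n,\nu)$ copies of $W(\nu,\rho)$.
\end{proof}

\begin{exmp}
Let $\rho=5$. A $W(6,5)$ is the conference matrix of order $6$, and a $W(8,5)$
is $\left(\begin{smallmatrix}H&I\\-I&H\end{smallmatrix}\right)$ with $H$ a
symmetric Hadamard matrix of order $4$. As $22=6+8+8$ and $26=6+6+6+8$, we get
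optimal designs in $22$ pairs for $n=11$ and in $26$ pairs for $n=13$. Table 3.1
of MD has $66$ and $78$. The new values are the least possible: in both cases
\eqref{eq:pair} forces $n\mid N$, and $N=n$ would give $(\det X)^2=5^n$ with $n$
odd.
\end{exmp}

We now pass to choice sets of any size.

\begin{theorem}\label{thm:m}
Let $X$ be the difference matrix of an optimal design in $\D_{N,n,2,\rho}$, and
let $G$ be any $m\times n$ matrix with entries $\pm1$ and balanced columns
$G_1,\ldots,G_n$. Let column $h$ of $Y_p$ be $x_{ph}G_h$ if $x_{ph}\ne0$, and
either constant column if $x_{ph}=0$. Then $(Y_1,\ldots,Y_N)$ is optimal in
$\D_{N,n,m,\rho}$.
\end{theorem}

\begin{proof}
Each $Y_p$ has $\rho$ active factors. Since $K\one=0$, column $h$ of $KY_p$ is
$x_{ph}KG_h$ in both cases. Therefore
\[
 Q_{hk}=\sum_{p=1}^Nx_{ph}x_{pk}\,G_h'KG_k=(X'X)_{hk}\,G_h'KG_k .
\]
By \eqref{eq:pair} and \eqref{eq:col}, this is $0$ for $h\ne k$ and
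$N\rho\kappa/n$ for $h=k$, which is \eqref{eq:opt}.
\end{proof}

To recover the designs of MD, write a paired design as $(A_1,A_2)$, where the
$p$-th row of $A_i$ is option $i$ of pair $p$ in the $0,1$ coding. For a
generator $g\in\{0,1\}^n$, let $A_i+g$ be the result of adding $g$ modulo $2$ to
each row, on the active factors of that pair only.

\begin{corollary}\label{cor:gen}
Let $(A_1,A_2)$ be optimal in $\D_{N,n,2,\rho}$, let $g_1,\ldots,g_\alpha$ be
any generators, and let $2\le m\le2\alpha+2$. Then the first $m$ terms of
\[
 A_1,\ A_2,\ A_1+g_1,\ A_2+g_1,\ \ldots,\ A_1+g_\alpha,\ A_2+g_\alpha
\]
form an optimal design in $\D_{N,n,m,\rho}$.
\end{corollary}

\begin{proof}
Put $g_0=0$, and let $\gamma_u$ be the row vector with entries $(-1)^{g_{uh}}$.
The design is that of Theorem \ref{thm:m}, with $G$ made of the first $m$ of the
rows $\gamma_0,-\gamma_0,\gamma_1,-\gamma_1,\ldots$ Each column of $G$ sums to
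$0$ or $\pm1$.
\end{proof}

This is Theorem 3.6 of MD without its restrictions on the generators. (Their
statement also lists $m=1$, for which $Q=0$ and no design is connected.)

\begin{exmp}
The rows of $G$ need not come in opposite pairs. Take
\[
 X=\begin{pmatrix}0&1&1&1\\1&0&1&-1\\1&-1&0&1\\1&1&-1&0\end{pmatrix},\qquad
 G=\begin{pmatrix}-1&1&1&-1\\1&-1&1&1\\1&1&-1&1\end{pmatrix}.
\]
With $*$ marking a constant factor, Theorem \ref{thm:m} gives the choice sets
\[
\begin{array}{ll}
 ({*}110,\ {*}011,\ {*}101), & (0{*}11,\ 1{*}10,\ 1{*}00),\\
 (00{*}0,\ 11{*}1,\ 10{*}1), & (010{*},\ 100{*},\ 111{*}).
\end{array}
\]
This design has $Q=8I_4$ and is optimal in $\D_{4,4,3,3}$.
\end{exmp}

\begin{remark}\label{rem:distinct}
In Corollary \ref{cor:gen}, the options in every set are distinct if and only
if, for all $u<v$ in use (including $u=0$), the vector $g_u+g_v$ modulo $2$ is
nonconstant on the active factors of every pair. It is enough that each
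$g_u+g_v$ have more than $n-\rho$ and fewer than $\rho$ ones. Also, if the pairs
use $s$ different sets of active factors, then generators giving distinct
options exist whenever $s(m-1)<2^\rho$. Indeed, once $g_0,\ldots,g_{u-1}$ are
chosen, at most $2us\,2^{n-\rho}$ vectors are excluded as $g_u$, and
$2u\le m-1$.
\end{remark}

\begin{remark}\label{rem:MD}
MD require the generators to be different, no two of them complementary, and of
weight strictly between $\min(\rho,n-\rho)$ and $\max(\rho,n-\rho)$. The purpose
is to make the options distinct, but the conditions do not achieve this. Their
Example 3.3 starts from an optimal paired design with $n=8$ and $\rho=6$ whose
first pair has active factors $1,\ldots,6$. The generators $11100000$ and
$11100001$ meet the conditions, yet options $3$ and $5$ of the first set
coincide. Moreover, the $56$ vectors of weight $3$ meet the conditions and allow
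$m=114$, whereas a choice set has at most $2^6=64$ distinct options. So their
Theorem 3.6 is false if distinctness is read as part of its conclusion.
Corollary \ref{cor:gen} proves it in full under the definitions of Section 2,
and, in the subclass with distinct options, in every case where their
construction belongs to that subclass. We do not settle whether some other
construction gives distinct options with the same $N$ for every $m\le2^\rho$.
\end{remark}

\section{Optimality under the broader main effects model}

The two-factor interactions are now present as nuisance parameters. Let $U_p$ be
the $m\times\binom n2$ matrix whose columns are the entrywise products of two
different columns of $Y_p$. The contrast matrix $B_{(2)}$ of the interactions
satisfies $E_pB_{(2)}'=U_p$. So, as in \eqref{eq:Q}, the information matrix for
the main effects after eliminating the interactions is
\begin{equation}\label{eq:broad}
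 \frac{Q-RS^{-}R'}{2^nNm},\qquad
 R=\sum_pY_p'KU_p,\quad S=\sum_pU_p'KU_p ,
\end{equation}
where $S^-$ is the Moore--Penrose inverse. Connectedness and optimality now
refer to this matrix. The complement of $d$ is $\bar d=(-Y_1,\ldots,-Y_N)$; the
levels of the constant factors are reversed along with the others. The following
is Theorem 4.2 of MD.

\begin{theorem}\label{thm:broad}
If $d$ is optimal in $\D_{N,n,m,\rho}$ under the main effects model, then the
design made of the $2N$ choice sets of $d$ and $\bar d$ is optimal in
$\D_{2N,n,m,\rho}$ under the broader main effects model.
\end{theorem}

\begin{proof}
Replacing $Y_p$ by $-Y_p$ leaves $Y_p'KY_p$ and $U_p$ unchanged. Hence the
combined design has
\[
 R=\sum_p\bigl(Y_p'KU_p-Y_p'KU_p\bigr)=0,\qquad
 Q=2Q(d)=(2N\rho\kappa/n)I_n .
\]
Any design with $2N$ choice sets has
$\tr(Q-RS^-R')\le\tr Q\le2N\rho\kappa$, by Lemma \ref{lem:bound} and because
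$RS^-R'$ is nonnegative definite. The combined design attains this bound with a
multiple of the identity.
\end{proof}

\end{document}
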